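# Order barriers and higher square root laws for varying bandwidth density estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Several varying bandwidth density estimators compute the bandwidth from the values of a pilot at $r$ fixed fractions (nodes) of the way from the estimation point to the observation. Abramson's estimator uses one node and Hössjer's Simpson formula estimator uses three. Both have bias of order $h^4$. We ask which order the ideal estimator can reach when the $r$ values are combined by an arbitrary smooth function and the kernel is symmetric and non-negative. Two classes are treated: type T contains the Simpson estimator, and type D contains Abramson's and always integrates to one. The first main result is that every set of $r$ nodes admits a rule of type T with order at least $2r$. If no node is the estimation point itself, it also admits a rule of type D with order at least $2r+2$. The second main result is a barrier. No rule exceeds these orders by more than two. No rule exceeds them at all if it is monotone in the pilot, if $r\le3$, or if the nodes lie off an explicit hypersurface. In particular, Simpson's three nodes give order six instead of four, and the square root law is the first member of an infinite family of optimal laws.

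*Mathematics Subject Classifications:* 62G07, 62G20, 65D32

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the real line, with distribution function $F$. Hössjer (1996) showed that many refinements of the kernel estimator can be written as

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nQ(x,X_i;g)\,K\!\left(\frac{(x-X_i)P(x,X_i;g)}h\right),\tag{1.1}$$

where $g$ is a pilot estimate and $P,Q$ are functionals. The pair $(P,Q)$ has order $m$ if the ideal estimator, obtained with $g=f$, has bias of order $h^m$. Under regularity conditions he proved that $k$ steps, each piloted by the previous one, give bias $O(h^{2k\wedge m})$. Thus $m$ limits what iteration can achieve.

In this form the transformation estimator (TKDE) of Ruppert and Cline (1994) has $Q=g(x)$, while $P$ is the mean of $g$ over $[x,z]$. Its order is infinite. Hössjer replaced the mean by Simpson's formula and obtained an estimator (STKDE) of order four that uses three values of $g$. The square root law $P=Q=g(z)^{1/2}$ of Abramson (1982) reaches the same order with one value, and it is not a quadrature formula at all. This suggests a question. What is the highest order that $r$ values of the pilot can give, and where should they be taken?

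We consider functionals

$$P(x,z;g)=\Phi\big(g(x+\theta_1(z-x)),\dots,g(x+\theta_r(z-x))\big),\tag{1.2}$$

with nodes $\theta_i\in[0,1]$ and a smooth positive function $\Phi$. We call (1.2) a *rule* and write $U(y)=\Phi(y,\dots,y)$.

The question has content only after $Q$ has been specified. Indeed, the choice $Q=g(x)g(z)^{-1}\partial_z\{(z-x)P\}$ gives infinite order for every $P$, and for $P=1$ it is the estimator of Jones et al. (1995). We treat the two ways in which $Q$ arises for the estimators above.

**Type T.** $Q=g(x)$ and $U(y)=y$, as for the STKDE.

**Type D.** $Q=\partial_x\{(x-z)P\}$. With $\bar K$ the distribution function of $K$, this means that

$$\hat f(x)=\frac{d}{dx}\,\frac1n\sum_{i=1}^n\bar K\!\left(\frac{(x-X_i)P(x,X_i;g)}h\right).\tag{1.3}$$

Estimators of type D integrate to one when $P$ is bounded away from zero. The ordinary kernel estimator and Abramson's estimator have this form, and so does the TKDE. Differentiation in (1.3) brings in $g'$ at the nodes $\theta_i<1$, whereas the underlying distribution function estimator uses the $r$ values only.

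Our first main result (Theorem 3.1) shows that the orders $2r$ and $2r+2$ that Gauss quadrature gives for the two types are also available at arbitrary nodes. For type D the nodes should be positive. The function $\Phi$ must then in general be nonlinear, and it is found by solving linear equations. The second (Theorem 3.2) shows that these orders cannot be exceeded under a sign condition, which all monotone rules satisfy. Without that condition they can be exceeded by at most two. Table 1 gives an overview.

**Table 1.** Rules and their orders

| Estimator | Type | Nodes | Order |
|---|---|---|---|
| Nearest neighbour type | T | $0$ | 2 |
| STKDE | T | $0,\frac12,1$ | 4 |
| Example 4.4 | T | $0,\frac12,1$ | 6 |
| Theorem 3.1(a) | T | any $r$ nodes | $\ge2r$ |
| Abramson | D | $1$ | 4 |
| Example 4.2 | D | $\frac12,1$ | 6 |
| Example 4.3 | D | $0,\frac1{\sqrt2}$ | 6 |
| Theorem 3.1(b) | D | any $r$ positive nodes | $\ge2r+2$ |

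Earlier routes beyond order four use other information. The TKDE integrates the pilot. Its Taylor series version (Hössjer and Ruppert 1994) uses $q$ derivatives at $x$ and has order $2[q/2]+2$. Jones et al. (1994) reach order six by letting the bandwidth law depend on $h$ and on derivatives of $f$, and Giné and Sang (2010) analyse a feasible version.

Our starting point is the bias formula of Hall (1990). Treating its vanishing as a system of order conditions, and looking for a barrier, are ideas from the numerical analysis of differential equations (Dahlquist 1956, Butcher 1963). We know of no earlier barrier for (1.2) with general $r$.

The order conditions are derived in Sect. 2 and the main results are stated in Sect. 3. Section 4 contains explicit rules, and Sect. 5 treats estimated pilots. The proofs are given in the appendices.

We write $[u^l]\varphi(u)=\varphi^{(l)}(0)/l!$, $\mu_j=\int t^jK(t)\,dt$, $K_h(t)=K(t/h)/h$ and $\|\varphi\|_\Omega=\sup_\Omega|\varphi|$. Two polynomials are attached to the nodes:

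$$\pi(\theta)=\prod_{i=1}^r(\theta-\theta_i),\qquad \Pi(\theta)=\prod_{i=1}^r(\theta^2-\theta_i^2).$$

## 2 Ideal estimator and order conditions

Let $K$ be a symmetric probability density supported on $[-1,1]$, and let $f$ be positive and infinitely differentiable near $x$. As usual, the ideal pilot equals $f$ near $x$ and is truncated elsewhere so that $P$ stays away from zero. This excludes the tail effects found by Terrell and Scott (1992).

Put $\alpha(u)=P(x,x+u;f)$ and

$$c_l=c_l(x;f)=[u^l]\,f(x+u)\,\alpha(u)^{-l-1},\qquad l=0,1,\dots.\tag{2.1}$$

Let $u(t)$ be the local inverse of $t=u\alpha(u)$, and let $G(t)=F(x+u(t))$. By Lagrange's inversion formula, $G'$ has the Taylor series $\sum_lc_lt^l$. The mean of the ideal estimator is $f(x)\int K_hG'$ for type T, and $\frac d{dx}\int K_hG$ for type D. Hence its bias has the expansion $\sum\gamma_j(x)h^j$ over even $j\ge2$, with

$$\gamma_j=\mu_j\,f\,c_j\quad\text{(type T)},\qquad\gamma_j=\frac{\mu_j}{j}\,\frac{d}{dx}c_{j-1}\quad\text{(type D)}.\tag{2.2}$$

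These are special cases of Hall's formula. The *order* $m$ is the least $j$ for which $\gamma_j$ does not vanish for every $f$.

If $dc_{j-1}/dx$ vanishes for every $f$, then so does $c_{j-1}$. To see this, continue $f$ so that it is constant on some interval, where $c_{j-1}=0$. Say that a rule satisfies $\mathcal C(N)$ if, for every $f$,

$$c_l=1_{\{l=0\}}\qquad\text{for all } l\ge0\text{ in }\{N,N-2,N-4,\dots\}.$$

The order is then at least $m\ge4$ precisely when $\mathcal C(m-2)$ holds for type T, or $\mathcal C(m-3)$ holds for type D. The two types differ only in the parity of $N$.

Fix a level $y>0$. For $v\in\mathbb R^r$, expand

$$\Phi\big(y(1+v_1),\dots,y(1+v_r)\big)/U(y)=1+M(v)+\tfrac12B(v,v)+O(|v|^3).$$

Here $M(v)=\sum w_iv_i$ and $B$ is symmetric and bilinear. We apply $M$ and $B$ to polynomials in $\theta$ through their values at the nodes. Define

$$M_a=M(\theta^a),\qquad\Lambda(p)=M\big((\theta p)'\big)-p(1),\qquad\Lambda_a=\Lambda(\theta^a)=(a+1)M_a-1.$$

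Note that $\Lambda(p)$ is not determined by the values of $p$ at the nodes.

Insert $f(x+u)=y(1+\varepsilon\sum_{a\ge0}\phi_au^a)$ into (2.1). Apart from the factor $yU(y)^{-l-1}$, the coefficient of $\varepsilon$ in $c_l$ is $-\Lambda_l\phi_l$, and that of $\varepsilon^2$ is

$$\frac{l+1}2\sum_{a+b=l}\phi_a\phi_b\big\{(l+2)M_aM_b-M_a-M_b-B(\theta^a,\theta^b)\big\}.$$

Thus $\mathcal C(N)$ implies, for all $l\ge0$ in $\{N,N-2,\dots\}$,

$$\Lambda_l=0,\quad\text{that is,}\quad M_l=\int_0^1\theta^l\,d\theta,\tag{2.3}$$

$$B(\theta^a,\theta^b)=M_a\Lambda_b+\Lambda_aM_b\qquad\text{whenever }a+b=l.\tag{2.4}$$

## 3 Regularity conditions and main results

We use the following conditions. The third enters only in Theorem 3.2(b).

(i) $K$ is a symmetric probability density supported on $[-1,1]$.

(ii) $0\le\theta_1<\dots<\theta_r\le1$ and $\theta_r>0$. The function $\Phi$ is positive and infinitely differentiable on $(0,\infty)^r$, with $U(y)=y$ for type T.

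(iii) At some level $y$ we have $M_1\ge0$ (type T), $M_0\ge0$ (type D with $\theta_1>0$), or $M_2\ge0$ (type D with $\theta_1=0$).

Condition (iii) holds if $\Phi$ is non-decreasing in each argument, so that a larger pilot never gives a larger bandwidth. For type D with positive nodes, $M_0=yU'(y)/U(y)$. It then suffices that $U$ is non-decreasing, which is part of Condition (vi) of Hössjer (1996).

**Theorem 3.1** *Assume* (i), *and let the nodes be as in* (ii). *The following rules exist, with $\Phi$ homogeneous and $\log\Phi$ a polynomial in the logarithms of its arguments.*

(a) *A rule of type T with order at least $2r$.*

(b) *If $\theta_1>0$, a rule of type D with order at least $2r+2$.*

(c) *If $\theta_1=0$, a rule of type D with order at least $2r$ and any prescribed degree of homogeneity. In this case an order of at least $2r+2$ is attainable if and only if $\int_0^1\theta^{-1}\Pi(\theta)\,d\theta=0$.*

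**Theorem 3.2** *Assume* (i) *and* (ii). *Put $m^*=2r$ for type T and $m^*=2r+2$ for type D.*

(a) *Every rule has order at most $m^*+2$.*

(b) *The order is at most $m^*$ in each of the following cases:*

- *Condition* (iii) *holds;*
- *$r\le3$;*
- *$\int_0^1\Pi\,d\theta\neq0$ for type T, or $\int_0^1\theta\Pi\,d\theta\ne0$ for type D.*

*Remark 3.1.* The exact mean over $[x,z]$ gives $c_l=1_{\{l=0\}}$ for all $l$. The $r$-point Gauss formula agrees with it up to $O(u^{2r})$, so it satisfies both $\mathcal C(2r-2)$ and $\mathcal C(2r-1)$. It is monotone. Hence $m^*$ is exactly the highest order among rules satisfying (iii). For all nodes off a hypersurface, $m^*$ is also exactly the highest order among all rules with those nodes, taken positive for type D.

*Remark 3.2.* Nonlinearity is essential in Theorem 3.1. Consider a linear rule of type T and order $m\ge4$, so that $B=0$. By (2.4) with $a=1$, either $\Lambda_b=0$ for all odd $b\le m-3$, or $M_b=0$ for all such $b$. So on polynomials of degree at most $m-2$, the functional $M$ is the mean over $[0,1]$ or over $[-1,1]$. Since $M(\pi)=0$, generic nodes allow only $m\le r+1$.

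*Remark 3.3.* The barrier is a nonlinear effect as well. Condition (2.3) involves powers of one parity only. Gauss quadrature in the variable $\theta^2$ satisfies it up to the orders $4r$ and $4r+2$ for the two types. It is (2.4) that halves these numbers.

*Remark 3.4.* In Theorem 3.1(b) the degree of homogeneity is determined by the nodes, and it need not be positive. It can be changed at will by multiplying $P$ by a power of $g(x)$. This leaves the order unchanged and costs one evaluation per estimation point.

## 4 Examples of optimal rules

We write $y_i$ for the value of the pilot at the $i$th node. Only the Taylor expansion of $\Phi$ at the diagonal affects the order, so each formula may be modified away from it. The examples are verified by substitution into (2.1). By Theorem 3.2(b), none of them can be improved with the same type and number of nodes.

*Example 4.1. One node, type D.* For any $\theta\in(0,1]$, the rule

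$$P=g\big(x+\theta(z-x)\big)^{1/(2\theta)}$$

has order four. The choice $\theta=1$ gives the square root law, and $\theta=\frac12$ gives the midpoint formula.

*Example 4.2. Nodes $\frac12,1$, type D.* With $d=\log(y_2/y_1)$, the rule

$$\Phi=y_1^{2/3}\,y_2^{1/6}\exp\{(d^2-d^3)/9\}$$

has order six. Its local bandwidth is $h/f^{5/6}$.

*Example 4.3. Nodes $0,1/\sqrt2$, type D.* Here $\int_0^1\theta^{-1}\Pi\,d\theta=0$. With $d=\log(y_2/y_1)$ and any real $a$, the rule

$$\Phi=y_1^{a}\exp\left\{\frac d{\sqrt2}+\frac{2-\sqrt2}4\,d^2+\frac{5\sqrt2-6}{12}\,d^3\right\}$$

has order six. Besides $g(x)$, it uses one pilot value per observation. For $a=0$ the local bandwidth is constant.

*Example 4.4. Simpson's nodes, type T.* Put $p=(4y_2-3y_1-y_3)/y_1$ and $q=2(y_1-2y_2+y_3)/y_1$. Near the diagonal, let

$$\Phi=\frac{6y_1+32y_2+7y_3}{45}+y_1\left\{\frac{23}{2025}p^2+\frac{22}{6075}pq-\frac{353}{91125}p^2q-\Big(\frac{161}{2025}\Big)^2p^4\right\}.$$

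This rule has the same nodes and the same $Q$ as the STKDE, but its order is six.

## 5 Estimated pilots

The order carries over to feasible estimators. The argument is of a standard kind, and it uses Hössjer's device of taking the pilot smoother than the final estimate.

**Theorem 5.1** *Assume* (i) *and* (ii), *with $K\in C^2(\mathbb R)$. Consider a rule of order $m$ and put $h=h_0n^{-1/(2m+1)}$, where $h_0>0$. Let $f$ be positive and of class $C^{m+2}$ on a compact neighbourhood $\Omega$ of $x$. Suppose that the pilots $g=g_n$ are continuously differentiable, take their values in a fixed compact subset of $(0,\infty)$, and satisfy*

$$\max_{j\le m+2}\|g^{(j)}-f^{(j)}\|_\Omega=o_p(1),\qquad\max_{j\le2}\|g^{(j)}-f^{(j)}\|_\Omega=o_p(h^{m-2}).\tag{5.1}$$

*Then*

$$(nh)^{1/2}\big(\hat f(x)-f(x)\big)\ \xrightarrow{d}\ N\Big(h_0^{m+1/2}\gamma_m(x),\ f(x)U(f(x))\textstyle\int K^2\Big).$$

*For type D, $\hat f$ integrates to one. It is non-negative as soon as $h\|g'\|_{\mathbb R}$ is below a constant that depends on the rule and on the range of the pilots.*

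*Remark 5.1.* The pilot may use the same data. If $f$ is infinitely differentiable near $x$, then (5.1) holds for a smoothly truncated kernel estimate with bandwidth $n^{-1/(2m+6)}$ and a smooth, compactly supported kernel of high enough order. If $f$ is also bounded, then $h\|g'\|_{\mathbb R}\to0$ in probability. With any $r$ positive nodes we therefore obtain an estimator that converges at least at the rate $n^{-(2r+2)/(4r+5)}$ and is a probability density with probability tending to one.

*Remark 5.2.* Iteration can be used instead. Take a rule from Theorem 3.1(a) and blend it homogeneously into the arithmetic mean away from the diagonal. All derivatives of $\Phi$ of positive order are then bounded when the arguments are bounded below. The rule therefore satisfies Conditions (vi), (ix) and (x) of Hössjer (1996). Under his remaining conditions, his Theorem 5.1 gives bias $O(h^{2k\wedge2r})$ after $k$ steps, with non-negative kernels throughout.

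## 6 Outlook

One case is left open by Theorem 3.2. We have not excluded that a rule with $r\ge4$, violating (iii) and with nodes on the exceptional hypersurface, has order exactly $m^*+2$.

One may also take $Q=P$, so that the bandwidth alone is varied. Then $\gamma_j=\mu_j[u^j]f(x+u)\alpha(u)^{-j}$. The construction in Appendix B, with $M_l=1/l$ for $l=2,4,\dots,2r-2$, gives order at least $2r$ at any nodes. Abramson's law shows that special nodes can do better, and we do not know the barrier for this class. Nor have we treated nodes that depend on the pilot.

## Appendix A

### Pairs of odd and even polynomials

All the algebra rests on one family of polynomials. They are the numerators and denominators of the rational interpolants of the square root at the points $\theta_i^2$.

Let $r_+$ be the number of positive nodes. Put $J=r$ if $\theta_1>0$ and $J=r-1$ if $\theta_1=0$. Put also $b_0=2(r-J)$ and $k=\lceil r/2\rceil$, so that $1\le k\le J$. Descartes' rule of signs gives the following fact.

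(A.1) A non-zero polynomial with at most $r_++1$ terms that vanishes at the positive nodes has exactly $r_++1$ terms, and their signs alternate.

For $0\le j\le r$, let $E_j$ consist of the odd integers in $[1,2j-1]$ and the even integers in $[b_0,2(r-j)]$. This set has $r_++1$ elements. So some non-zero polynomial $d_j$ with exponents in $E_j$ vanishes at the positive nodes, and hence at all the nodes.

Write $d_j=e_j-o_j$, with $e_j$ even and $o_j$ odd. For $j\ge1$, normalize so that the coefficient of $\theta$ in $o_j$ is positive. Note that $o_0=0$, and that $e_r=0$ if $\theta_1=0$.

**Lemma A.1** *The polynomials $o_j$ and $e_j$ agree at the nodes, and every exponent in $E_j$ occurs in one of them. In particular, $\deg o_j=2j-1$ for $1\le j\le r$, and $\deg e_j=2(r-j)$ for $0\le j\le J$. The coefficients of $o_j$ are positive for $1\le j\le k$, and those of $e_j$ are positive for $k\le j\le J$.*

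*Proof.* The first statements follow from (A.1). If $j\le k$, then $E_j$ contains every integer from $1$ to $2j-1$, so the odd terms of $d_j$ have a common sign. If $k\le j\le J$, then $E_j$ contains $1$ and every integer from $b_0$ to $2(r-j)$. So the even terms of $d_j$ all have the sign opposite to that of its linear term. □

Let $V=\mathbb R^r/\mathbb R(1,\dots,1)$. Every polynomial defines an element of $V$ through its values at the nodes.

**Lemma A.2** *Let $p\ge2$ and $N\le2r-1$. Consider the products $\theta^{a_1}\cdots\theta^{a_p}$, formed in the symmetric power $\mathrm{Sym}^pV$, with $1\le a_1\le\dots\le a_p$ and $\sum a_i\in\{N,N-2,\dots\}$. These products are linearly independent.*

*Proof.* All exponents are at most $2r-2$. Let $W$ be the space of polynomials of degree at most $2r-2$, modulo constants. Let $S\subset\mathrm{Sym}^pW$ be spanned by the products in question. We must show that restriction to the nodes is injective on $S$.

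The polynomials $o_j,e_j$, $1\le j\le r-1$, form a basis of $W$. It is obtained from the monomial basis by a triangular change that respects parity. Hence $S$ has a basis consisting of the products of $p$ of these polynomials whose degrees add up to a number in $\{N,N-2,\dots\}$.

Restriction sends $o_j$ and $e_j$ to the same vector $v_j\in V$. The polynomials $1,e_1,\dots,e_{r-1}$ span the even polynomials of degree at most $2r-2$, and these are determined by their values at the nodes. So $v_1,\dots,v_{r-1}$ is a basis of $V$. It remains to show that different basis products of $S$ give different monomials in the $v_j$.

Suppose that two different products give the same monomial. Remove their greatest common factor, of total degree $\delta$. Each is left with $q\ge1$ factors, and one remainder arises from the other by exchanging $o_j\leftrightarrow e_j$. Since $\deg o_j+\deg e_j=2r-1$, the total degrees of the two products add up to

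$$2\delta+q(2r-1).$$

This number is even and at most $2N\le2(2r-1)$. Therefore $q=2$, $\delta=0$, and both products have total degree $2r-1$. But a product of two factors with total degree $2r-1$ has the form $o_je_j$, and the exchange leaves it unchanged. This is a contradiction. □

**Lemma A.3** *Let $(A,A^-)$ be $(e_j,e_{j+1})$ with $k\le j<J$, or $(o_j,o_{j-1})$ with $2\le j\le k$. Suppose that there is a real $c$ such that $(a+c)M_a=1$ for every exponent $a$ of $A$. Then $M(A)$ and $M(A^-)$ are not both zero.*

*Proof.* If these $M_a$ all have the same sign, then $M(A)\neq0$ by Lemma A.1. Otherwise let $a^*$ be the largest exponent of $A$ with $M_{a^*}<0$. Then $M_a<0$ below $a^*$ and $M_a>0$ above it, and $a^*$ is also an exponent of $A^-$. Choose $s$ so that $\theta^{a^*}$ drops out of $A-sA^-$.

The corresponding combination $d_j-sd_{j\pm1}$ is non-zero and has its exponents in $(E_j\cup E_{j\pm1})\setminus\{a^*\}$. This set has $r_++1$ elements, so the signs alternate by (A.1). The union contains all integers between the smallest and the largest exponent of $A$. Hence the coefficients of $A-sA^-$ have one sign below $a^*$ and the other sign above it. All terms of $M(A-sA^-)$ therefore have the same sign, and their sum is not zero. □

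## Appendix B

### Proof of Theorem 3.1

We construct a rule satisfying $\mathcal C(N)$, where $N=2r-2$ in (a), $N=2r-1$ in (b), and $N=2r-3$ or $2r-1$ in (c).

First choose $M(v)=\sum w_iv_i$ so that (2.3) holds. In (a) and (b) this is a non-singular Vandermonde system in the $\theta_i^2$. In (a) it includes the equation $M_0=1$.

In (c), the equations $l=1,3,\dots,2r-3$ determine the weights at the positive nodes. The weight $w_1$, and hence $M_0$, is arbitrary. The polynomial $\theta^{-1}\Pi$ is odd, has degree $2r-1$ and vanishes at the nodes. So the further equation $l=2r-1$ holds if and only if $\int_0^1\theta^{-1}\Pi\,d\theta=0$. This also proves the necessity in (c).

We now look for $\Phi$ in the form

$$\log\Phi(e^{v_1},\dots,e^{v_r})=M(v)+\sum_{p=2}^NC_p(v,\dots,v),$$

where $C_p$ is a symmetric $p$-linear form on $V$. Such a $\Phi$ is homogeneous of degree $M_0$, and $U(y)=y^{M_0}$. Multiplying $f$ by a constant multiplies $c_l$ by a constant, so we may assume $f(x)=1$.

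Write $\log f(x+u)=\sum_{a\ge1}\ell_au^a$ as a formal series. For $l\ge1$,

$$c_l=[u^l]\exp\Big\{\sum_a\ell_au^a-(l+1)\log\alpha(u)\Big\}$$

is a linear combination of the monomials $\ell_{a_1}\cdots\ell_{a_p}$ with $a_1+\dots+a_p=l$. The coefficient of $\ell_l$ is $-\Lambda_l$, which vanishes for $l\in\{N,N-2,\dots\}$. For $p\ge2$, the coefficient of $\ell_{a_1}\cdots\ell_{a_p}$ is a non-zero multiple of $C_p(\theta^{a_1},\dots,\theta^{a_p})$, plus a number determined by $M,C_2,\dots,C_{p-1}$.

By Lemma A.2, the values $C_p(\theta^{a_1},\dots,\theta^{a_p})$ with $\sum a_i\in\{N,N-2,\dots\}$ can be prescribed arbitrarily. We may therefore choose $C_2,\dots,C_N$ in turn so that all these coefficients vanish. □

## Appendix C

### Proof of Theorem 3.2

An order above $m^*$ means $\mathcal C(2r)$ for type T and $\mathcal C(2r+1)$ for type D. Then (2.3) gives $\int_0^1\Pi=M(\Pi)=0$, respectively $\int_0^1\theta\Pi=M(\theta\Pi)=0$. This proves the last case of (b). The remaining assertions follow from Lemmas C.1 and C.3 below.

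Throughout, $y$ is the level in (iii) when that condition is assumed, and is arbitrary otherwise. We put

$$s_j=M(o_j)=M(e_j).$$We repeatedly use that $B$ is symmetric and cannot distinguish $o_j$ from $e_j$. We also use the identity

$$\Lambda_a-\rho M_a=(a+c)M_a-1,\qquad c=1-\rho.\tag{C.1}$$

**Lemma C.1** *No rule satisfies $\mathcal C(2r+2)$. If $M_1\ge0$ or $r\le3$, no rule satisfies $\mathcal C(2r)$.*

*Proof.* Assume the contrary and put $\lambda_j=\Lambda(o_j)$. By (2.3) and (2.4),

$$B(e_i,e_j)=0,\qquad B(o_i,o_j)=s_i\lambda_j+\lambda_is_j,$$

provided that in each case the two degrees add up to at most $N$. Hence, for $1\le i,j\le r$,

$$s_i\lambda_j+\lambda_is_j=0\qquad\text{if }i+j\in\{r,r+1\}.\tag{C.2}$$

Under $\mathcal C(2r+2)$, this also holds for $i+j=r-1$.

For $k\le i\le J$ we have $s_i=\int_0^1e_i>0$. Put $\rho_i=-\lambda_i/s_i$, so that (C.2) reads $\lambda_j=\rho_is_j$. We show by downward induction that every $\rho_i$ equals $\rho:=\rho_J$.

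Suppose that $\rho_i=\dots=\rho_J$ with $i>k$, and put $j=r+1-i$. Then $j\le r-k\le k$. The functional $\Lambda-\rho M$ vanishes on $o_1,\dots,o_j$. By (C.1), therefore,

$$(a+c)M_a=1\qquad\text{for odd }a\le2j-1.$$

If $j=1$, which is automatic for $r\le3$, this gives $s_j\ne0$. If $M_1\ge0$, all these $M_a$ are positive, and so $s_j>0$ by Lemma A.1. Since $(i-1)+j=r$, we have $\rho_{i-1}s_j=\lambda_j=\rho s_j$. Thus $\rho_{i-1}=\rho$ in both cases.

In the remaining case $\mathcal C(2r+2)$ holds and $j\ge2$. We then have in addition $\rho_{i-1}s_{j-1}=\rho s_{j-1}$, and Lemma A.3 gives the same conclusion.

Now $2k\in\{r,r+1\}$, so (C.2) with $i=j=k$ gives $\lambda_k=0$. Hence $\rho=0$, and $\lambda_j=0$ for $1\le j\le J$. In particular $M_1=\frac12$ and $s_1>0$. If $J=r-1$, then (C.2) for the pair $(1,r)$ gives $\lambda_r=0$ as well.

Thus $\Lambda$ vanishes on all polynomials of degree at most $2r$, so $M$ integrates them exactly over $[0,1]$. But $M(\pi^2)=0<\int_0^1\pi^2$. □

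For type D we first identify the even moments.

**Lemma C.2** *Assume $\mathcal C(2r+3)$, or assume $\mathcal C(2r+1)$ together with $M_{b_0}\ge0$ or $r\le3$. Then there is a real $c$ such that*

$$(b+c)M_b=1\qquad\text{for all even }b\in[b_0,2r].$$

*Proof.* Put $\lambda_j=\Lambda(e_j)$. By (2.3) and (2.4), $B(o_i,e_j)=s_i\lambda_j$ if $2r-1+2(i-j)\le N$. Since $B(o_i,e_j)=B(o_j,e_i)$, we obtain for $0\le i,j\le J$

$$s_i\lambda_j=s_j\lambda_i\qquad\text{if }|i-j|\le1.\tag{C.3}$$

Under $\mathcal C(2r+3)$, this also holds for $|i-j|=2$. Moreover,

$$s_j=\int_0^1o_j>0\qquad\text{for }1\le j\le k.\tag{C.4}$$

The polynomials $e_j,\dots,e_J$ have the same span as the even powers from $b_0$ to $2(r-j)$.

Suppose that $M_{b_0}=0$, so that $s_J=0$. If $s_j=\dots=s_J=0$ with $j>k$, then $M$ vanishes on that span. Hence $\lambda_j=-e_j(1)<0$, and (C.3) gives $s_{j-1}=0$. We arrive at $s_k=0$, contrary to (C.4). Thus $M_{b_0}\ne0$.

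Put $\rho=\lambda_J/s_J$ and $c=1-\rho$. We show by downward induction that $\lambda_j=\rho s_j$ for $0\le j\le J$. By (C.1), this is the assertion.

Suppose that it holds for the indices $j,\dots,J$, where $j\ge1$. Then $(b+c)M_b=1$ for the exponents $b$ of $e_j$. We have $s_j\ne0$ if $j\le k$ or $j=J$, and this covers every $j$ when $r\le3$. If $k<j<J$ and $M_{b_0}>0$, then all these $M_b$ are positive, and $s_j>0$ by Lemma A.1. In these cases (C.3) gives $\lambda_{j-1}=\rho s_{j-1}$.

In the remaining case $\mathcal C(2r+3)$ holds and $k<j<J$. By Lemma A.3, one of $s_j$ and $s_{j+1}$ is non-zero. Apply (C.3) to that index and $j-1$. □

**Lemma C.3** *No rule satisfies the assumptions of Lemma C.2.*

*Proof.* By (2.3), $(a+1)M_a=1$ for odd $a\le2r+1$. Together with Lemma C.2, this gives

$$M(\theta p')+\frac{c+1}2M(p)+\frac{c-1}2M\big(p(-\,\cdot\,)\big)=p(1).$$

The identity holds for every polynomial $p$ of degree at most $2r+1$, where we require $p(0)=0$ if $\theta_1=0$. Take $p=\pi R$ with $\deg R\le r+1$. It follows that the signed measure

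$$\nu=\sum_iw_i\theta_i\pi'(\theta_i)\,\delta_{\theta_i}+\frac{c-1}2\sum_iw_i\pi(-\theta_i)\,\delta_{-\theta_i}-\pi(1)\,\delta_1$$

annihilates all polynomials of degree at most $r+1$.

A node at zero contributes to neither sum, and the last term vanishes if $1$ is a node. Since $M_1=\frac12$, some $w_i\theta_i$ is non-zero. So $\nu\ne0$.

We count the sign changes of $\nu$. Let $i<i'$ be consecutive among the indices with $w_i\theta_i\ne0$. The numbers $\pi'(\theta_i)$ alternate in sign with $i$, whereas $\pi$ has constant sign on the negative axis. If $i'=i+1$, then at most one of the two pairs of atoms $(\theta_i,\theta_{i'})$ and $(-\theta_{i'},-\theta_i)$ shows a sign change. If $i'>i+1$, the two pairs show at most $2\le i'-i$ sign changes. All these pairs together therefore account for at most $r-1$ sign changes.

There may be one further change across the origin, and one just before the atom at $1$. So $\nu$ has at most $r+1$ sign changes.

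Place a simple zero in each gap where $\nu$ changes sign. This gives a polynomial $R$ of degree at most $r+1$ that has the sign of $\nu$ at every atom. Then $\int R\,d\nu>0$, a contradiction. □

## Appendix D

### Proof of Theorem 5.1

Write $\hat f(x)=\int L_g\,dF_n$, where $F_n$ is the empirical distribution function and

$$L_g(z)=h^{-1}Q(x,z;g)\,K\big((x-z)P(x,z;g)/h\big).$$

Since $P$ is bounded below, $L_g$ is supported within $Ch$ of $x$. Define $L_f$ in the same way, with the truncated ideal pilot.

Substitute $t=(z-x)P(x,z;g)$. For a function $\eta$, this gives

$$\int L_g\eta\,dz=\int K_h(t)\,\Big(Q\,\eta\,\frac{dz}{dt}\Big)(t)\,dt.$$

The factor $Q\,dz/dt$ equals one at $t=0$. By (5.1), it has $m+1$ uniformly bounded derivatives near zero, with probability tending to one.

The order conditions are identities in the derivatives of the pilot, so they apply to $g$. Taking $\eta=g$ therefore gives

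$$g(x)+\gamma_m(x;g)h^m+O_p(h^{m+1}),$$

where $\gamma_m(x;g)\to\gamma_m(x)$ in probability. Taking $\eta=f-g$, and using the symmetry of $K$ and (5.1), gives $f(x)-g(x)+o_p(h^m)$. Adding the two,

$$\int L_g\,dF=f(x)+\gamma_m(x)h^m+o_p(h^m).$$

Next, $L_g-L_f$ is supported within $Ch$ of $x$, and its derivative is $o_p(h^{-2})$ uniformly, by (5.1). The increments of $F_n-F$ on that interval are uniformly $O_p((h/n)^{1/2})$. Integration by parts yields

$$\int(L_g-L_f)\,d(F_n-F)=o_p\big((nh)^{-1/2}\big).$$

Finally, $L_f=O(h^{-1})$ and $h\operatorname{Var}L_f(X_1)\to f(x)U(f(x))\int K^2$. The limit law follows from Lindeberg's theorem.

For type D, each term $\bar K(\cdot)$ in (1.3) passes from $0$ to $1$ as $x$ runs over the line, so $\int\hat f=1$. On the support of that term, $Q=P+(x-z)\partial_xP\ge\inf P-Ch\|g'\|_{\mathbb R}$. This proves the last assertion. □
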